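\documentclass[aps,pra,onecolumn,notitlepage,a4paper]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ox}{\otimes}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\M}{\mathsf{M}}

\begin{document}

\title{Additivity of the Entanglement of Purification Is Undecidable\\
on Line Segments of States}
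\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that no algorithm can decide, given two finite-dimensional
bipartite states with rational entries, whether the entanglement of
purification equals its regularization everywhere on the line segment
between them. The least number of copies at which additivity fails on
such a segment has no computable bound in terms of the dimension. It is
also undecidable whether a given state is additive with all states
supported on a symmetric subspace.

The proof rests on an entropy inequality derived from the entangled
value of a nonlocal game, and on the theorem
$\mathrm{MIP}^*=\mathrm{RE}$. Assuming Schanuel's conjecture, it follows
that the regularized entanglement of purification has no single-letter
formula with auxiliary systems of computably bounded size.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

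The cost of preparing many copies of a bipartite pure state $\psi$ is
read off from one copy: it is the entropy of entanglement
$E(\psi)=S(\psi^A)$~\cite{BBPS}. Terhal, Horodecki, Leung and
DiVincenzo~\cite{THLD} extended this quantity to a measure of all the
correlations, classical and quantum, in a mixed state. Throughout,
Hilbert spaces are finite dimensional, logarithms are natural, and $h$
is the binary entropy.

\begin{definition}
The \emph{entanglement of purification} $E_P(\rho)$ of a state
$\rho^{AB}$ is the least value of $S(AA')=S(BB')$ among the
purifications $\psi^{AA'BB'}$ of $\rho$. Its \emph{regularization} is
\[
  E_P^\infty(\rho)=\lim_{n\to\infty}\frac1n E_P(\rho^{\ox n})
                  =\inf_n\frac1n E_P(\rho^{\ox n}).
\]
\end{definition}

The minimum is attained with $|A'|,|B'|\le|A||B|$~\cite{ILW}. Taking
$B'$ trivial gives $E_P(\rho)\le S(\rho^B)$, and taking product
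purifications shows that $E_P$ is subadditive. The operational quantity
is $E_P^\infty$: it is the rate of entanglement needed to prepare $\rho$
with a vanishing rate of communication~\cite{THLD}. One would therefore
like to know when the regularization can be dropped. We shall rely on
one class of states for which it can.

\begin{remark}
\label{rem:sym}
Call a state $\sigma$ on $\CC^k\ox\CC^k$ \emph{symmetric} if it is
supported on the symmetric subspace. Christandl and Winter~\cite{CW05}
showed that such a state has $E_P(\sigma)=S(\sigma^B)$. Tensor products
of symmetric states are symmetric, so $E_P$ is additive within this
class. An example is the two-qubit family
\begin{equation}
  \label{eq:tau}
  \tau_t=(1-t)\proj{00}+t\proj{\Psi^+},\qquad
  \ket{\Psi^+}=\tfrac1{\sqrt2}(\ket{01}+\ket{10}),\qquad 0\le t\le1,
\end{equation}
for which $E_P(\tau_t^{\ox n})=n\,h(t/2)$.
\end{remark}

Chen and Winter~\cite{ChenWinter} proved that $E_P^\infty-S$ is convex.
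Together with numerical data, this gave strong evidence that
$E_P^\infty\ne E_P$ somewhere on the segment of two-qubit Werner states.
They noted that their argument gives no direct estimate of the number of
copies involved, and they asked for a tractable or single-letter
expression for $E_P^\infty$. Baghali Khanian and Negari~\cite{KN} have
since proved that $E_P^\infty<E_P$ for Werner states with singlet weight
$1/64\le f<f_*\approx0.017$. Earlier, Krohn-Grimberghe~\cite{KG} had
announced a computer-assisted proof at $f=1/200$, one lemma of which is
contested in~\cite{KN}.

These works concern one particular segment of states. We show that the
same question, asked of an arbitrary rational segment, is undecidable.
Thus additivity fails, and moreover no algorithm can tell the segments
on which it fails from those on which it holds.

Questions of decidability in quantum information theory were raised
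in~\cite{WCP}. The theorem $\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY} has
been applied to entanglement-assisted capacities~\cite{Mestel,BMZ}, and
the quantum capacity has recently been shown to be
uncomputable~\cite{Quncomp}. That paper also reports proposed
undecidability results for complete information comparisons and for
zero quantum capacity. We know of no reduction from these problems to
ours, and we do not use them. The difficulty is that the sender of a
channel may choose any input, whereas a purification must reproduce a
prescribed state.

Section~\ref{sec:main} states the theorem and its consequences.
Section~\ref{sec:ineq} derives an entropy inequality from any game with
small entangled value. In Section~\ref{sec:states} we build states whose
additivity is governed by this inequality, and in
Section~\ref{sec:halting} we complete the reduction from the halting
problem. Section~\ref{sec:conclusion} describes what remains open.

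\section{Undecidability of additivity}
\label{sec:main}

A state is \emph{rational} if its matrix entries are rational. Turing
machines are run on the empty input.

\begin{theorem}
\label{thm:main}
There is an algorithm that maps a Turing machine $\M$ to a rational
state $\rho^{AB}$ and a rational number $\gamma>0$ with the following
properties. Let $\omega_t=\rho\ox\tau_t=(1-t)\omega_0+t\omega_1$.
\begin{enumerate}
\item[(a)] For all $t\in[0,1]$, $E_P(\omega_t)=S(\rho^B)+h(t/2)$. In
particular $E_P(\rho)=S(\rho^B)$.
\item[(b)] If $\M$ does not halt, then for every $n$ and every symmetric
state $\sigma$,
\[
  E_P(\rho^{\ox n}\ox\sigma)=nE_P(\rho)+E_P(\sigma).
\]
In particular $E_P^\infty(\omega_t)=E_P(\omega_t)$ for all $t\in[0,1]$.
\item[(c)] If $\M$ halts, then for every sufficiently small $t>0$ there
is an $n\le1/t$ such that
\[
  E_P(\rho\ox\tau_t^{\ox n})\le E_P(\rho)+E_P(\tau_t^{\ox n})-\gamma,
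\]
and for these $t$ we have
$E_P^\infty(\omega_t)\le E_P(\omega_t)-\gamma t$.
\end{enumerate}
\end{theorem}

By (a), the single-copy value is known in closed form along the whole
segment, whether or not $\M$ halts. The undecidability lies entirely in
the regularization.

\begin{corollary}
\label{cor:undec}
Neither of the following problems is decidable.
\begin{enumerate}
\item[(i)] Given two rational states, does $E_P^\infty=E_P$ hold on the
whole segment between them?
\item[(ii)] Given a rational state $\rho$, does
$E_P(\rho\ox\sigma)=E_P(\rho)+E_P(\sigma)$ hold for all symmetric
$\sigma$?
\end{enumerate}
Moreover, no computable function $b$ has the following property:
whenever the answer to (i) is negative for a segment of local dimension
$d$, some state $\omega$ on it has
$E_P(\omega^{\ox n})<nE_P(\omega)$ with $n\le b(d)$.
\end{corollary}

Theorem~\ref{thm:main} and Corollary~\ref{cor:undec} are proved in
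Section~\ref{sec:halting}. First we apply them to the search for a
formula.

By a \emph{single-letter formula} for a function $E$ of bipartite states
we mean a computable sequence of first-order formulas $\Phi_d(\rho,y)$
over $(\mathbb R,+,\cdot,<,0,1,\exp)$, such that $\Phi_d$ expresses
$y=E(\rho)$ for states on $\CC^d\ox\CC^d$. Eigenvalues and logarithms
are definable in this structure. The notion therefore covers every fixed
nesting of infima and suprema of rational linear combinations of
entropies, taken over extensions, channels and ensembles of computably
bounded size. For example, $E_P$ has such a formula.

\begin{corollary}
\label{cor:formula}
If Schanuel's conjecture is true, then $E_P^\infty$ has no single-letter
formula.
\end{corollary}

\begin{proof}
Given such a formula, each instance of problem (i) could be translated
effectively into a first-order sentence about the real exponential
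field. Macintyre and Wilkie~\cite{MW} proved that the truth of these
sentences is decidable if Schanuel's conjecture holds.
\end{proof}

\section{An entropy inequality from nonlocal games}
\label{sec:ineq}

Unless stated otherwise, the two questions in a game are independent and
uniform. A game $G$ then consists of disjoint question sets $X$ and $Y$,
both of size $N$, an answer set $[J]=\{1,\dots,J\}$, and a set
$W\subseteq Z_X\times Z_Y$ of winning pairs, where $Z_X=X\times[J]$ and
$Z_Y=Y\times[J]$. We write $z=(q,a)$ for the elements of
$Z=Z_X\cup Z_Y$. The value of $G$ in dimension $D$ is
\[
  \val_D(G)=\max\frac1{N^2}\sum_{(z,z')\in W}
            \bra\psi F_z\ox F_{z'}\ket\psi .
\]
The maximum runs over unit vectors $\psi\in\CC^D\ox\CC^D$ and operators
$F_z\ge0$ with $\sum_aF_{qa}\le1$ for all $q$. Completing the
measurements cannot lower the objective, so $\val(G)=\sup_D\val_D(G)$ is
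the usual entangled value.

Let $\eta(x)=x\ln x$. For positive semidefinite operators put
\[
  \cH(\alpha_1,\dots,\alpha_k)
   =\tr\eta\Bigl(\sum_j\alpha_j\Bigr)-\sum_j\tr\eta(\alpha_j).
\]
When the traces sum to one, this is the entropy of the index $j$
conditioned on the quantum system. A telescoping sum gives the chain
rule
\begin{equation}
  \label{eq:chain}
  \cH(\alpha_1,\dots,\alpha_k)
   =\sum_{j=2}^k\cH(\alpha_j,\alpha_1+\dots+\alpha_{j-1}).
\end{equation}

\begin{theorem}
\label{thm:ineq}
Let $\ell\ge1$ and $\val_D(G)\le(\ell/N)^2$. Then all operators
$\alpha_z\ge0$, $z\in Z$, on a space of dimension at most $D$ satisfy
\begin{equation}
  \label{eq:ineq}
  \sum_{(z,z')\in W}\cH(\alpha_z,\alpha_{z'})
  \le 2^{11}\ell\,\cH\bigl(\{\alpha_z\}_{z\in Z}\bigr)
     +2^7NJ^2\sum_{q\in X\cup Y}\cH\bigl(\{\alpha_{qa}\}_{a\in[J]}\bigr).
\end{equation}
\end{theorem}

There is no additive error term in~\eqref{eq:ineq}, which is what will
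let us prove exact additivity. The proof uses two lemmas. The first
compares $\cH$ with an integral of overlaps, and the second bounds these
overlaps by the value of the game.

Let $\phi(x)=x/(1+x)$, and for $\alpha,\beta\ge0$ define
\[
  K(\alpha,\beta)=\int_0^\infty
      \tr\bigl[\phi(s\alpha)\phi(s\beta)\bigr]\frac{ds}{s^2}.
\]
This depends only on the eigenvalues and on the squared overlaps of the
eigenvectors, as in the classical reduction of Nussbaum and
Szko{\l}a~\cite{NS}. Since $\phi$ is operator monotone, $K$ is
nonnegative and nondecreasing in each argument. For projectors
$\Pi,\Pi'$ and $c>0$, direct integration gives
\begin{equation}
  \label{eq:Kproj}
  K(c\Pi,c\Pi')=c\tr\Pi\Pi'.
\end{equation}

\begin{lemma}
\label{lem:K}
For all $\alpha,\beta\ge0$,
$K(\alpha,\beta)\le\cH(\alpha,\beta)\le4K(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Let $f(x)$ be either $\ln(1+x)$ or $1-e^{-x}$. Integration by parts and
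Frullani's integral give
\[
  \int_0^\infty\bigl[xf(s)-f(sx)\bigr]\frac{ds}{s^2}
  =x\int_0^\infty\bigl[f'(s)-f'(sx)\bigr]\frac{ds}s=\eta(x).
\]
The terms linear in $x$ cancel in $\cH$, so
\[
  \cH(\alpha,\beta)=\int_0^\infty
   \tr\bigl[f(s\alpha)+f(s\beta)-f(s\alpha+s\beta)\bigr]\frac{ds}{s^2}.
\]
Take first $f(x)=\ln(1+x)$. From
\[
  1+s\alpha+s\beta
  =(1+s\alpha)\bigl(1-\phi(s\alpha)\phi(s\beta)\bigr)(1+s\beta)
\]
we see that the trace under the integral equals
$-\ln\det(1-\phi(s\alpha)\phi(s\beta))$. The eigenvalues of
$\phi(s\alpha)\phi(s\beta)$ lie in $[0,1)$, and $-\ln(1-x)\ge x$ there.
This proves the lower bound.

Take next $f(x)=1-e^{-x}$. By the Golden--Thompson inequality
$\tr e^{-s\alpha-s\beta}\le\tr e^{-s\alpha}e^{-s\beta}$, the trace under
the integral is at most $\tr f(s\alpha)f(s\beta)$. Since
$0\le f\le2\phi$, the upper bound follows.
\end{proof}

\begin{lemma}
\label{lem:scale}
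Let $\ell\ge1$ and $\val_D(G)\le(\ell/N)^2$. For operators
$0\le T_z\le1$ on a space of dimension at most $D$, put
$T_X=\sum_{z\in Z_X}T_z$, $T_Y=\sum_{z\in Z_Y}T_z$ and
\[
  \Theta=\tr T_X\phi(T_Y)+\tr T_Y\phi(T_X),\qquad
  \Lambda=\sum_q\sum_{a\ne b}\tr T_{qa}T_{qb}.
\]
Then $\sum_{(z,z')\in W}\tr T_zT_{z'}\le256\,\ell\,\Theta+16NJ\Lambda$.
\end{lemma}

\begin{proof}
We use repeatedly that $T\le2PTP+2P^\perp TP^\perp$ for $T\ge0$ and any
projector $P$.

The first step turns the $T_z$ into measurements. Let $\Gamma_q$ be the
spectral projector of $T_q=\sum_aT_{qa}$ for the interval $[0,2]$, and
set
\[
  F_{qa}=\tfrac12\Gamma_qT_{qa}\Gamma_q,\qquad
  R_{qa}=\Gamma_q^\perp T_{qa}\Gamma_q^\perp .
\]
Then $T_z\le4F_z+2R_z$, and $\sum_aF_{qa}$ is at most $1$ and at most
$T_q$.

The block matrix $\bigl(T_{qa}^{1/2}T_{qb}^{1/2}\bigr)_{a,b}$ has the
same nonzero eigenvalues as $T_q$. It is at most $1+O_q$, where $O_q$
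consists of its off-diagonal blocks. Every $\lambda>2$ satisfies
$\lambda\le2(\lambda-1)^2$, so monotonicity of ordered eigenvalues gives
\[
  \sum_a\tr R_{qa}=\tr T_q\Gamma_q^\perp\le2\tr O_q^2
  =2\sum_{a\ne b}\tr T_{qa}T_{qb}.
\]
Hence $\sum_z\tr R_z\le2\Lambda$. Define $F_X,F_Y$ in the same way as
$T_X,T_Y$. We substitute first for $T_z$ and then for $T_{z'}$, using
$T_Y\le NJ$ and $F_X\le N$:
\begin{align}
  \sum_W\tr T_zT_{z'}
  &\le16\sum_W\tr F_zF_{z'}+2NJ\sum_{z\in Z_X}\tr R_z
        +8N\sum_{z'\in Z_Y}\tr R_{z'}\notag\\
  &\le16\sum_W\tr F_zF_{z'}+16NJ\Lambda. \label{eq:step1}
\end{align}

The second step finds a state for the game. Let $P$ and $Q$ be the
spectral projectors of $F_X$ and $F_Y$ for $(\ell,\infty)$. Splitting
$F_z$ by $P$, and then $F_{z'}$ by $Q$, gives
\begin{equation}
  \label{eq:step2}
  \sum_W\tr F_zF_{z'}\le2\tr(P^\perp F_X)F_Y+4\tr F_X(Q^\perp F_Y)
     +4\sum_W\tr PF_zP\,QF_{z'}Q .
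\end{equation}
For $0\le x\le\ell$ we have $x\le2\ell\phi(x)$. Therefore
$P^\perp F_X\le2\ell\phi(F_X)\le2\ell\phi(T_X)$, and likewise for $Y$.
The first two terms of~\eqref{eq:step2} are together at most
$8\ell\Theta$.

Let $\psi$ be the bipartite vector with coefficient matrix $PQ$. Then
$\|\psi\|^2=\tr PQ$ and
\[
  \tr PF_zP\,QF_{z'}Q=\bra\psi F_z\ox F_{z'}^{\mathsf T}\ket\psi .
\]
By the hypothesis on $G$, the last sum in~\eqref{eq:step2} is at most
$\ell^2\tr PQ$. Finally $P\le F_X/\ell\le T_X/\ell$ and
$Q\le2\phi(F_Y)\le2\phi(T_Y)$, so $\tr PQ\le2\Theta/\ell$. The right
side of~\eqref{eq:step2} is thus at most $16\ell\Theta$. Inserting this
into~\eqref{eq:step1} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
For each $s>0$ apply Lemma~\ref{lem:scale} to $T_z=\phi(s\alpha_z)$. By
the upper bound of Lemma~\ref{lem:K},
\begin{equation}
  \label{eq:integrated}
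  \sum_W\cH(\alpha_z,\alpha_{z'})\le4\int_0^\infty
   \bigl(256\,\ell\,\Theta(s)+16NJ\Lambda(s)\bigr)\frac{ds}{s^2}.
\end{equation}
Put $\alpha_Y=\sum_{z\in Z_Y}\alpha_z$, so that $T_Y\le s\alpha_Y$. Use
the chain rule~\eqref{eq:chain} with $Z_Y$ listed first. The lower bound
of Lemma~\ref{lem:K} and the monotonicity of $K$ give
\[
  \cH\bigl(\{\alpha_z\}_{z\in Z}\bigr)
  \ge\sum_{z\in Z_X}K(\alpha_z,\alpha_Y)
  \ge\int_0^\infty\tr T_X\phi(T_Y)\frac{ds}{s^2}.
\]
The same holds with $X$ and $Y$ exchanged. Hence
$\int\Theta\,s^{-2}ds\le2\cH(\{\alpha_z\})$. In the same way, for each
question $q$,
\[
  \cH\bigl(\{\alpha_{qa}\}_a\bigr)
  \ge\sum_aK\Bigl(\alpha_{qa},\sum_{b<a}\alpha_{qb}\Bigr)
  \ge\frac1J\sum_a\sum_{b<a}K(\alpha_{qa},\alpha_{qb}).
\]
Hence $\int\Lambda\,s^{-2}ds\le2J\sum_q\cH(\{\alpha_{qa}\}_a)$. These
two bounds turn~\eqref{eq:integrated} into~\eqref{eq:ineq}.
\end{proof}

\section{States built from games}
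\label{sec:states}

We next describe states for which the entanglement of every purification
is a combination of the quantities $\cH$.

Fix a finite set $\Omega$ and an integer $L$. Let $\cF$ and $\cG$ be
lists of functions on $\Omega$, with repetitions allowed and
$|\cF|+|\cG|\le L$. Form $L$ pairs $(f_j,g_j)$ as follows: take
$(f,\id)$ for each $f\in\cF$, take $(\id,g)$ for each $g\in\cG$, and let
all remaining pairs be $(\id,\id)$. Every pair contains the identity, so
\[
  V\ket w=\frac1{\sqrt L}\sum_{j=1}^L
           \ket{j,f_j(w)}^A\ket{j,g_j(w)}^B,\qquad w\in\Omega,
\]
is an isometry. We define the rational state
\[
  \rho[\cF,\cG]=\frac1{|\Omega|}VV^\dagger .
\]
Each function takes at most $|\Omega|$ values, so we may take
$|A|=|B|=d:=L|\Omega|$.

Let $\sigma^{A_2B_2}$ be any state. The purifications of
$\rho[\cF,\cG]\ox\sigma$ are exactly the vectors
\begin{equation}
  \label{eq:purif}
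  \ket\psi=\frac1{\sqrt{|\Omega|}}\sum_wV\ket w\ox\ket{e_w}^{A_2A'B_2B'}
  \quad\text{with}\quad
  \tr_{A'B'}\ket{e_w}\!\bra{e_{w'}}=\delta_{ww'}\,\sigma .
\end{equation}
The condition on the vectors $e_w$ does not involve $\cF$ or $\cG$.
Write $\alpha_w=e_w^{A_2A'}/|\Omega|$ and
$\beta_w=e_w^{B_2B'}/|\Omega|$ for their weighted marginals, and set
\[
  \cH_\cF(\alpha)=\sum_{f\in\cF}\sum_y
     \cH\bigl(\{\alpha_w\}_{w:f(w)=y}\bigr).
\]

\begin{lemma}
\label{lem:formula}
The entanglement of~\eqref{eq:purif} across $AA_2A':BB_2B'$ is
\[
  E(\psi)=\ln d+\frac1{|\Omega|}\sum_wE(e_w)
          -\frac{\cH_\cF(\alpha)+\cH_\cG(\beta)}L .
\]
\end{lemma}

\begin{proof}
Both parties hold $j$. So $E(\psi)$ is $\ln L$ plus the average
entanglement of the $L$ normalized branches. In a branch $(\id,g)$ the
first party holds $w$, and the state of the second party is
$\bigoplus_y\sum_{g(w)=y}\beta_w$. Its entropy is
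\[
  -\sum_w\tr\eta(\beta_w)-\sum_y\cH\bigl(\{\beta_w\}_{g(w)=y}\bigr).
\]
The first term equals $\ln|\Omega|+|\Omega|^{-1}\sum_wE(e_w)$, and the
second vanishes if $g=\id$. A branch $(f,\id)$ is treated in the same
way with the parties exchanged.
\end{proof}

Take $\sigma$ and $B'$ trivial and $\ket{e_w}=\ket w^{A'}$. The
$\alpha_w$ are then orthogonal, and the lemma gives
\begin{equation}
  \label{eq:SB}
  S\bigl(\rho[\cF,\cG]^B\bigr)=\ln d-\frac1L\cH_\cG(\pi),
\end{equation}
where $\pi$ is the family of scalars $\pi_w=1/|\Omega|$. This entropy
does not depend on $\cF$.

Now let $G_1,\dots,G_m$ be games with the same question sets and the
same answer set, and with winning sets $W_1,\dots,W_m$. Let $\ell$ be an
integer such that
\begin{equation}
  \label{eq:ell}
  1\le\ell\le\frac N{2^{19}\ln(2N)} .
\end{equation}
We take $\Omega=[m]\times Z$, so that $|\Omega|=2mNJ$, and choose the
two lists to match the two sides of~\eqref{eq:ineq}.
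\begin{itemize}
\item For each $i$ and each $(z,z')\in W_i$, the list $\cF$ contains one
function that identifies $(i,z)$ with $(i,z')$ and is otherwise
injective.
\item The list $\cG$ contains $2^{11}\ell$ copies of $(i,q,a)\mapsto i$
and $2^7NJ^2$ copies of $(i,q,a)\mapsto(i,q)$.
\end{itemize}
With $L=|\cF|+2|\cG|$, put
\begin{equation}
  \label{eq:state}
  \rho=\rho[\cF,\cG],\qquad\gamma=\frac N{256\,mL}.
\end{equation}

If all the games have small value, we prove additivity by comparing
$\rho$ with a symmetric state. This follows the spirit of the
information orderings used to evaluate channel
capacities~\cite{Watanabe}.

\begin{proposition}
\label{prop:additive}
Let $\sigma$ be a symmetric state on $\CC^k\ox\CC^k$, let $n\ge1$, and
let $D=(d^nk)^3$. If $\val_D(G_i)\le(\ell/N)^2$ for all $i$, then
\[
  E_P(\rho^{\ox n}\ox\sigma)=nS(\rho^B)+S(\sigma^B).
\]
\end{proposition}

\begin{proof}
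Let $\mu=\rho[\cG,\cG]$, with the same $\Omega$ and $L$. Among the pairs
defining $\mu$, let $j\mapsto\bar\jmath$ exchange each $(g,\id)$ with
the corresponding $(\id,g)$ and fix the others. Then
$g_j=f_{\bar\jmath}$. After the relabelling $j\mapsto\bar\jmath$ on $B$,
the support of $\mu$ is spanned by the vectors
\[
  \sum_j\ket{j,f_j(w)}\ket{\bar\jmath,f_{\bar\jmath}(w)},
\]
which are invariant under exchange of the parties. So $\mu$ is symmetric
up to a local unitary. By~\eqref{eq:SB}, $S(\mu^B)=S(\rho^B)$.

Let $\xi^{A_2B_2}$ be any state of local dimension $d^{n-1}k$. Choose an
optimal purification~\eqref{eq:purif} of $\rho\ox\xi$ with
$|A'|\le(d^nk)^2$. The operators $\alpha_w$ then act on a space of
dimension at most $D$. Applying Theorem~\ref{thm:ineq} to each $G_i$ and
summing over $i$ gives
\[
  \cH_\cF(\alpha)\le\cH_\cG(\alpha).
\]
The same vectors $e_w$ define a purification of $\mu\ox\xi$. By
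Lemma~\ref{lem:formula} its entanglement is no larger, so
$E_P(\rho\ox\xi)\ge E_P(\mu\ox\xi)$.

Replace the $n$ copies of $\rho$ by $\mu$, one at a time. With
Remark~\ref{rem:sym} we obtain
\[
  E_P(\rho^{\ox n}\ox\sigma)\ge E_P(\mu^{\ox n}\ox\sigma)
   =nS(\rho^B)+S(\sigma^B).
\]
The reverse inequality is the bound by the marginal entropy.
\end{proof}

A \emph{balanced strategy of rank $r$} for a game consists of projective
measurements $\{P_{qa}\}_{a\in[J]}$ on $\CC^{Jr}$, one for each
question, with every $P_{qa}$ of rank $r$. Its value is
\[
  \frac1{N^2Jr}\sum_{(z,z')\in W}\tr P_zP_{z'} .
\]
This is the winning probability on a maximally entangled state when the
second player uses the transposed projectors.

A good balanced strategy destroys additivity. The idea of pairing a
system with a symmetric one comes from the symmetric side channels of
Smith, Smolin and Winter~\cite{SSW} and from the superactivation
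argument of Smith and Yard~\cite{SY}. Here the role of their erasure
channel is played by $\tau_t^{\ox n}$. When $nt$ is of order one, this
state has a constant probability of containing exactly one excitation.
The position of that excitation is an $n$-dimensional system, which
reaches either party with equal amplitude.

\begin{proposition}
\label{prop:violation}
Suppose that some $G_i$ has a balanced strategy of rank $r$ and value at
least $1/2$. Then for every $0<t\le1/(8r)$ there is an $n\le1/t$ with
\[
  E_P(\rho\ox\tau_t^{\ox n})\le S(\rho^B)+n\,h(t/2)-\gamma .
\]
\end{proposition}

\begin{proof}
We may assume that $i=1$. Choose a multiple $n$ of $r$ with
$1/8\le nt\le1/4$. Tensoring the strategy with an identity gives
projectors $P_z$ of rank $n$ on $\CC^{Jn}$ such that
\begin{equation}
  \label{eq:good}
  \sum_{(z,z')\in W_1}\tr P_zP_{z'}\ge\tfrac12N^2Jn .
\end{equation}

\emph{The purification.} Purify $\tau_t$ by
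\[
  \ket\theta^{A_2B_2C}=\sqrt{1-t}\,\ket{000}
      +\sqrt{t/2}\,\bigl(\ket{101}+\ket{011}\bigr).
\]
Let $\cS\subset C^{\ox n}$ be the $n$-dimensional span of the strings of
weight one. Take $A'=\CC^{Jn}\oplus(C^{\ox n}\ox\CC^\Omega)$. We define
isometries $U_w:C^{\ox n}\to A'$ and labels $c(w)$ as follows.
\begin{itemize}
\item If $w=(1,q,a)$, then $U_w$ maps $\cS$ isometrically onto the range
of $P_{qa}$, and maps $v\in\cS^\perp$ to $v\ox\ket w$. We put $c(w)=q$.
\item For all other $w$, $U_w$ maps every $v$ to $v\ox\ket w$. We put
$c(w)=*$, a new symbol.
\end{itemize}
Set $\ket{e_w}=U_w\ket\theta^{\ox n}\ox\ket{c(w)}^{B'}$. If $w\ne w'$
and $c(w)=c(w')$, then $U_w$ and $U_{w'}$ have orthogonal ranges. So the
condition in~\eqref{eq:purif} holds with $\sigma=\tau_t^{\ox n}$. Also
$E(e_w)=n\,h(t/2)$ for all $w$.

\emph{The second party.} We have
$\beta_w=|\Omega|^{-1}(\tau_t^{B_2})^{\ox n}\ox\proj{c(w)}$. A common
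tensor factor of unit trace does not change $\cH$. Thus each level set
of a function in $\cG$ on which $c$ is constant contributes equally to
$\cH_\cG(\beta)$ and to $\cH_\cG(\pi)$. The only other level set is
$\{1\}\times Z$, which occurs $2^{11}\ell$ times. Each time it
contributes $\frac1m\ln J$ in place of $\frac1m\ln(2NJ)$.
By~\eqref{eq:ell},
\begin{equation}
  \label{eq:loss}
  \cH_\cG(\beta)=\cH_\cG(\pi)-\frac{2^{11}\ell\ln(2N)}m
   \ge\cH_\cG(\pi)-\frac N{256\,m}.
\end{equation}

\emph{The first party.} The marginal of $\theta$ on $A_2C$ is
\[
  \theta^{A_2C}=\bigl(1-\tfrac t2\bigr)\proj\chi+\tfrac t2\proj{01},
  \qquad
  \ket\chi=\frac{\sqrt{1-t}\,\ket{00}+\sqrt{t/2}\,\ket{11}}{\sqrt{1-t/2}} .
\]
For $j\in[n]$ let $v_j$ be the product vector with $\ket{01}$ in
position $j$ and $\ket\chi$ in all other positions. These vectors are
orthonormal. If $\Pi$ projects onto their span, then
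\[
  (\theta^{A_2C})^{\ox n}\ge\lambda\Pi,\qquad
  \lambda=\tfrac t2\bigl(1-\tfrac t2\bigr)^{n-1}.
\]
Hence $\alpha_w\ge\lambda\Pi_w/|\Omega|$, where $\Pi_w$ is the projector
$U_w\Pi U_w^\dagger$.

Let $w=(1,z)$ and $w'=(1,z')$ with $z\ne z'$. The operator
$U_w^\dagger U_{w'}$ maps $\cS$ into $\cS$, vanishes on $\cS^\perp$, and
has squared Hilbert--Schmidt norm $\tr P_zP_{z'}$. The component of
$v_j$ in $A_2^{\ox n}\ox\cS$ is $\sqrt p\,\ket{0\dots0}\ox\ket{1_j}$,
where $1_j$ is the string with a single $1$ in position $j$ and
$p=\bigl(\frac{1-t}{1-t/2}\bigr)^{n-1}$. Therefore
\[
  \tr\Pi_w\Pi_{w'}
  =\sum_{j,k}\bigl|\bra{v_j}U_w^\dagger U_{w'}\ket{v_k}\bigr|^2
  =p^2\tr P_zP_{z'} .
\]
Lemma~\ref{lem:K}, the monotonicity of $K$ and~\eqref{eq:Kproj} now give
\[
  \cH(\alpha_w,\alpha_{w'})\ge\frac{\lambda p^2}{|\Omega|}\tr P_zP_{z'},
  \qquad\text{where}\qquad
  \lambda p^2\ge\frac t2(1-t)^{2n}\ge\frac t2(1-2nt)
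             \ge\frac t4\ge\frac1{32n}.
\]
We sum over $W_1$ and use~\eqref{eq:good}. The terms from the other
games are nonnegative, so
\begin{equation}
  \label{eq:gain}
  \cH_\cF(\alpha)\ge\frac1{32n}\cdot\frac1{2mNJ}\cdot\frac{N^2Jn}2
   =\frac N{128\,m}.
\end{equation}

Insert~\eqref{eq:loss} and~\eqref{eq:gain} into Lemma~\ref{lem:formula}
and compare with~\eqref{eq:SB}. This gives
$E(\psi)\le S(\rho^B)+n\,h(t/2)-N/(256\,mL)$, as claimed.
\end{proof}

\section{Reduction from the halting problem}
\label{sec:halting}

We use two known theorems about games.

\begin{enumerate}
\item[(A)] (Ji, Natarajan, Vidick, Wright and Yuen~\cite{JNVWY}.) There
is an algorithm that maps a Turing machine $\M$ to a finite two-player
game, with a question distribution that need not be uniform, as follows.
If $\M$ does not halt, the entangled value is at most $1/2$. If $\M$
halts, the game is won with certainty by projective measurements on a
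finite-dimensional maximally entangled state.

\item[(B)] (Jain, Pereszl\'enyi and Yao~\cite[Theorem~I.2]{JPY}.) There
is a universal constant $c_0>0$, which we take rational, with the
following property. If $G$ has independent questions and $J_0\ge2$
answers for each player, then its $k$-fold parallel repetition satisfies
\[
  \val(G^k)\le\bigl(1-(1-\val(G))^3\bigr)^{c_0k/\ln J_0}.
\]
\end{enumerate}

In~\cite{JNVWY} the perfect strategy is stated to be projective and
consistent. Its measurements then commute with the reduced state, and
restricting to an eigenspace gives the form quoted in (A).

The ranks of the projectors in this strategy are not known in advance,
whereas Proposition~\ref{prop:violation} needs equal ranks. This is why
we have allowed a list of games.

\begin{lemma}
\label{lem:games}
There is an algorithm that maps $\M$ to games $G_1,\dots,G_m$, with
common question sets and a common answer set, and to an integer $\ell$
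obeying~\eqref{eq:ell}, with the following properties. If $\M$ does not
halt, then $\val(G_i)\le(\ell/N)^2$ for all $i$. If $\M$ halts, then
some $G_i$ has a balanced strategy of value at least $1/2$.
\end{lemma}

\begin{proof}
Start with the game in (A). Add unused questions and losing answers, so
that each player has $N_0\ge2$ questions and $J_0\ge2$ answers. Declare
every question pair of probability zero to be won, and then make the
question distribution uniform. Call the result $G$. If $\M$ halts, $G$
has a perfect strategy of the form in (A). If it does not, every
strategy loses with probability at least $1/2$ on some question pair, so
$\val(G)\le1-1/(2N_0^2)$.

The game $G^k$ has $N=N_0^k$ questions and $J_1=J_0^k$ answers for each
player. Put $\ell=\lfloor N/(2^{20}kN_0)\rfloor$. Since
$\ln(2N)\le2kN_0$, the upper bound in~\eqref{eq:ell} holds. As $k$
grows, $\ell/N$ decays only like $1/k$. We can therefore find by search
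a $k$ such that $\ell\ge1$ and
\[
  \bigl(1-(2N_0^2)^{-3}\bigr)^{c_0k/\ln J_0}<(\ell/N)^2 .
\]
By (B), $\val(G^k)\le(\ell/N)^2$ if $\M$ does not halt.

Put $J=4J_1$. For every map $\kappa:(X\cup Y)\times[J]\to[J_1]$, let
$G_\kappa$ be the game in which an answer $a\in[J]$ to a question $q$ is
scored as the answer $\kappa(q,a)$ in $G^k$. These games form our list.
A strategy for $G_\kappa$ yields one for $G^k$ with the same value, so
$\val(G_\kappa)\le\val(G^k)$. This settles the case in which $\M$ does
not halt.

If $\M$ halts, $G^k$ has a perfect projective strategy $\{Q_{qb}\}$ on a
maximally entangled state. After tensoring with an identity, its
dimension has the form $Jr$. With the second player's projectors
transposed, $\tr Q_{xb}Q_{yb'}=0$ for every losing pair.

Fix $q$. From the range of each $Q_{qb}$ cut as many orthogonal
$r$-dimensional subspaces as possible. The dimension of the remaining
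space is a multiple of $r$ and is less than $J_1r$. Cut it into
$r$-dimensional subspaces as well, and call these \emph{spare}. We
obtain a projective measurement $\{P_{qa}\}_{a\in[J]}$ with all ranks
equal to $r$. Set $\kappa(q,a)=b$ if $P_{qa}$ was cut from $Q_{qb}$, and
define $\kappa$ arbitrarily on the spare subspaces.

This balanced strategy can lose $G_\kappa$ only if one of the players
obtains a spare outcome. For each player this has probability at most
$J_1/J=1/4$. So the value is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\M$, compute the games of Lemma~\ref{lem:games} and the local
dimension $d$ of the state~\eqref{eq:state}. Say that $\M$
\emph{passes} if
\[
  \val_D(G_i)\le(\ell/N)^2\quad\text{for all $i$, where }D=(2d)^3 .
\]
This is a first-order statement about the ordered field of real numbers,
so it is decidable by Tarski's theorem~\cite{Tarski}. Every machine that
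does not halt passes. Some halting machine also passes, since otherwise
this test would decide the halting problem. Fix such a machine $\M_0$;
one can be found by running all machines in parallel.

The algorithm first tests $\M$. If $\M$ does not pass, then it halts,
and we replace it by $\M_0$. We now have a machine that passes, and that
halts if and only if the original one does. The output is its pair
$(\rho,\gamma)$ from~\eqref{eq:state}.

Part (a) is Proposition~\ref{prop:additive} with $n=1$ and
$\sigma=\tau_t$. If $\M$ does not halt, the hypothesis of that
proposition holds for all $n$ and $k$. This gives (b), the last claim of
which is the case $\sigma=\tau_t^{\ox n}$. If $\M$ halts,
Proposition~\ref{prop:violation} and (a) give the first inequality in
(c). For the same $n\le1/t$, subadditivity gives
\[
  E_P(\omega_t^{\ox n})
  \le E_P(\rho\ox\tau_t^{\ox n})+(n-1)S(\rho^B)
  \le nE_P(\omega_t)-\gamma .
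\]
Dividing by $n$ gives the second inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
For the output of Theorem~\ref{thm:main}, each of (i) and (ii) has a
positive answer exactly when $\M$ does not halt. So both problems are
undecidable.

Suppose that a computable bound $b$ existed. Let $G_1,\dots,G_m$ be the
games from which the output was built. The states $\omega_t$ have local
dimension $2d$. If $\M$ halts, then
$E_P(\omega_t^{\ox n})<nE_P(\omega_t)$ for some $t$ and some
$n\le b(2d)$. By Proposition~\ref{prop:additive} with
$\sigma=\tau_t^{\ox n}$, some game then has $\val_D(G_i)>(\ell/N)^2$ for
$D=(2d)^{3b(2d)}$. If $\M$ does not halt, no game has this property.
Tarski's theorem would thus decide the halting problem.
\end{proof}

\section{Discussion and conclusions}
\label{sec:conclusion}

Non-additivity on a segment can be certified by a finite calculation, as
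proposed in~\cite{ChenWinter}: one exhibits a good purification of
several copies and bounds the single-copy minimum from below.
Theorem~\ref{thm:main} shows that no algorithm can tell when such a
search may be abandoned. It also shows that there is no effective test
for whether a state is additive with the class of
Remark~\ref{rem:sym}. Under Schanuel's conjecture,
Corollary~\ref{cor:formula} gives a negative answer to the question of a
single-letter expression. Expressions with auxiliary systems of
unbounded size are not excluded.

The result can be read in terms of dense coding. By the identity of
Horodecki and Piani~\cite{HP}, $S(B)-E_P$ is the advantage in dense
coding from a purifying system to $B$. For one copy of $\omega_t$ this
advantage is zero for every $t$. Several copies give a positive
advantage, for some $t$, exactly when $\M$ halts.

We have not proved that $E_P^\infty(\rho)=E_P(\rho)$ is undecidable for
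a single given state, nor that $E_P^\infty$ is uncomputable. Our
violation is established only for $t$ below a threshold that depends on
the dimension of a winning strategy. If $E_P-S$ were affine along the
segment, the convexity theorem of Chen and Winter would spread the
violation to every $0<t<1$, and the single state $\omega_{1/2}$ would
suffice. On our segment, however, $E_P-S$ equals $h(t/2)-h(t)$ plus a
constant, which is strictly convex. Both questions remain open. So does
the decidability of problem (ii) when $\sigma$ ranges over all states
instead of the symmetric ones.

\end{document}
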